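\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}
\newtheorem{problem}{Problem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\jj}{\mathrm{j}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\nn}[1]{\|#1\|_{\ast}}

\title{Size-Independent Nonlinear Stability of Inverter-Based Power Grids\\
with Small Droop Gains via Timescale Separation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study distribution grids with droop-controlled inverters, impedance loads and lossy dynamic lines. Baros, Hadjicostis and O'Sullivan proved small-signal stability of this model under two nested timescale conditions, whose thresholds depend on the whole grid and can vanish as it grows. We prove stability of the nonlinear model with one threshold that is independent of the size and topology of the grid. We assume uniform bounds on the bus degrees and the local electrical data, and that every line's impedance angle exceeds the absolute value of its steady-state angle difference by a margin $\mu>0$. The threshold limits the voltage droop gains and the products of the frequency droop gains with the filter and line time constants. No separation between filters and lines is needed. The equilibrium then attracts every state whose angle deviations, the feeder's included, lie in an interval of length $2\mu$ less a prescribed tolerance, and whose other deviations obey a prescribed bound at each bus and line. The constant $2\mu$ is optimal. The linearized response is also bounded in the maximum norm, uniformly in the grid size. Examples on binary trees show that this last property fails if the restriction on the voltage droop gains is removed. The threshold is not optimized and is very conservative.
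\end{abstract}

\section{Introduction}
A distribution grid may contain a very large number of inverters, and this number changes over time. A tuning rule for droop control is therefore most useful if it survives the growth of the grid, and if it covers disturbances of finite size that occur at many buses at once.

Line dynamics are known to affect the admissible droop gains \cite{vorobev}. Baros, Hadjicostis and O'Sullivan \cite{baros} treated angles, filters and lines as three timescales. They proved that the linearized grid is stable if two reduced matrices are Hurwitz and two small parameters lie below thresholds computed from Lyapunov matrices of the whole grid. Later small-signal results give spectral criteria near zero power flow \cite{gorbunov}, bus-level conditions for lossless grids or a uniform $R/X$ ratio \cite{niehues,haberle}, and an exact criterion for lossless static networks \cite{bacic}. The frequency-domain framework of \cite{hallinan} allows heterogeneous dynamic lines, provided that suitable multipliers are found. These results concern the linearized grid and do not estimate a region of attraction.

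The nonlinear results known to us use simpler models or other controllers. The closest is that of D\"orfler and Bullo \cite{db}. For constant voltages and static lossy lines, they combine a maximum principle for a Kuramoto model with Tikhonov's theorem, applied to one network at a time. Voltages are also constant in \cite{smith,cui} and in the work on inertial Kuramoto oscillators \cite{cho,zhu}. Line dynamics are included in \cite{gross}, for virtual oscillator control and a uniform $R/X$ ratio.

\textbf{\textit{Contributions}}. We work with the full nonlinear model of \cite{baros}, on radial or meshed graphs, with unequal $R/X$ ratios and at a loaded equilibrium. For grids with locally bounded data, a positive angle margin and small voltage droop gains, Theorem~\ref{thm:main} improves the main theorem of \cite{baros} in three ways.
\begin{enumerate}
\item The timescale threshold does not depend on the size or topology of the grid. In contrast, the filter threshold of \cite{baros} is $O(N^{-2})$ on a uniform feeder with $N$ inverters, for every choice of the Lyapunov matrices (Proposition~\ref{prop:old}).
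\item The separation between lines and filters, the equality of the filter time constants and the two Hurwitz hypotheses are all removed.
\item The conclusion is nonlinear. It gives an explicit region of attraction in the maximum norm, whose angular width is independent of $N$ and optimal up to an arbitrary tolerance.
\end{enumerate}
To our knowledge, no size-independent region of attraction was previously known for this model. The theorem of \cite{baros} does not ask for small voltage droop gains or an angle margin, so it still covers grids that ours does not. Theorem~\ref{thm:tree} shows that our size-independent bound on the linearized response is false without a restriction on these gains.

The main difficulty is that a large grid has no uniform spectral gap, while voltage droop destroys the maximum principle of the angle dynamics. We show that the exact slow semigroup, after a small smoothing, is positive up to an error that is small and integrable in time. We then use its rows as weights in a composite Lyapunov argument.

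Section II reviews the model and Section III states the problem. Section IV contains the stability analysis, Section V tests its sharpness on examples, and Section VI concludes. The proofs are in the Appendix.

\section{Review of the Power Grid Model}
\subsection{Droop-controlled Inverters and Dynamic Lines}
The grid is a connected graph with inverter buses $1,\dots,N$ and a feeder bus $0$. Bus $i$ has voltage $U_i=V_ie^{\jj\delta_i}$, and $U_0$ is constant. A line $k=(a,b)$ has impedance $Z_k=R_k+\jj X_k=|Z_k|e^{\jj\psi_k}$, inductance $L_k>0$, and current $I_k=I_{D,k}+\jj I_{Q,k}$ from $a$ to $b$. We orient the lines so that $a\ne0$. In complex notation, the model of \cite{baros} is
\begin{align}
\frac{d\delta_i}{dt}&=\omega_i-\omega_b,\label{m1}\\
T_{P,i}\frac{d\omega_i}{dt}&=-\omega_i+\omega_{d,i}-k_{P,i}(P_i-P_{d,i}),\\
T_{Q,i}\frac{dV_i}{dt}&=-V_i+V_{d,i}-k_{Q,i}(Q_i-Q_{d,i}),\\
\frac{L_k}{\omega_b}\frac{dI_k}{dt}&=-Z_kI_k+U_a-U_b,\label{m4}
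\end{align}
where
\[
P_i+\jj Q_i=U_i\Big(\sum_{k=(i,b)}\overline{I_k}-\sum_{k=(a,i)}\overline{I_k}\Big)+\overline{Y_i}\,V_i^2 .
\]
Here $Y_i$ is the load admittance, $\omega_b$ is the nominal frequency, and the subscript $d$ marks set points. The parameters satisfy $T_{P,i},T_{Q,i},k_{P,i}>0$ and $k_{Q,i}\ge0$. We put
\[
\bar k_P=\max_ik_{P,i},\qquad \bar k_Q=\max_ik_{Q,i},\qquad
\varepsilon=\bar k_P\max_{i,k}\{T_{P,i},\,T_{Q,i},\,L_k/\omega_b\}.
\]

\subsection{Operating Point}
As in \cite{baros}, an equilibrium is given. We mark it with a star. Let $\phi_k\in(-\pi,\pi]$ be $\delta_a^*-\delta_b^*$ modulo $2\pi$, and define the \emph{angle margin}
\[
\mu=\min_k\,(\psi_k-|\phi_k|).
\]
Write $\theta_i=\delta_i-\delta_i^*$ and $u_i=V_i-V_i^*$, so that $\theta_0=u_0=0$. The deviation from equilibrium is
\[
x=\big(\theta,\ (\omega-\omega_b\one)/\bar k_P,\ u,\ I_D-I_D^*,\ I_Q-I_Q^*\big).
\]
We denote by $A$ the Jacobian of \eqref{m1}--\eqref{m4} at the equilibrium in these coordinates.

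\begin{assumption}[Locally bounded data]\label{as}
For a number $\nu\ge1$, each inverter meets at most $\nu$ lines; all $R_k$, $X_k$ and $V_i^*$, including $V_0^*$, lie in $[1/\nu,\nu]$; and $|Y_i|\le\nu$ and $k_{P,i}\ge\bar k_P/\nu$ for every inverter.
\end{assumption}

\section{Problem Formulation}
In \cite{baros} all filter time constants equal $\varepsilon_1$, and $\varepsilon_3$ is the geometric mean of the $L_k/\omega_b$ divided by $\varepsilon_1$. Two $N\times N$ matrices are formed. The matrix $E$ describes the voltages when the angles are frozen and the lines are static. The matrix $A^{(s)}$ describes the angles when all other variables are at quasi-steady state. Theorem 2 of \cite{baros} states that $A$ is Hurwitz if $E$ and $A^{(s)}$ are Hurwitz, $\varepsilon_1<\varepsilon_1^*$ and $\varepsilon_3<\varepsilon_3^*$. All four conditions must be checked again whenever the grid changes, and they do not say how large a disturbance is tolerated.

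\begin{problem}
Find conditions on the droop gains and time constants, and a region of attraction for \eqref{m1}--\eqref{m4}, that depend on the grid only through $\nu$ and the angle margin.
\end{problem}

\section{Main Results}
Throughout this section we fix $\nu\ge1$ and a tolerance $\gamma\in(0,1]$. We suppose that Assumption~\ref{as} holds, that $2\mu\ge3\gamma$, and that $\varepsilon,\bar k_Q\le\eta\le1$. The lemmas hold for all $\eta$ below a positive bound that depends only on $\nu$ and $\gamma$. The letter $C$ denotes constants that depend only on $\nu$ and $\gamma$, and in particular not on $\eta$ or the grid.

The components left after deleting the feeder bus evolve independently. We may therefore assume that the inverters form a connected graph, and we write $d$ for its distance.

\subsection{The Grid in Multi-parameter Singularly Perturbed Form}
We replace $t$ by the scaled time $\bar k_Pt$ and denote derivatives in this time by a dot. The scaled time constants
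\[
\tau_{P,i}=\bar k_PT_{P,i},\qquad \tau_{Q,i}=\bar k_PT_{Q,i},\qquad \tau_k=\bar k_PL_k/\omega_b
\]
lie in $(0,\eta]$, and $m_i=k_{P,i}/\bar k_P$ lies in $[1/\nu,1]$.

For a vector $v$ indexed by the inverters, let $(\nabla v)_k=v_b-v_a$ with $v_0=0$. Put
\[
y=\nabla\theta,\qquad
\iota_k(y_k)=\frac{V_a^*-V_b^*e^{\jj(y_k-\phi_k)}}{Z_k},\qquad
\xi_k=e^{-\jj\delta_a}I_k-\iota_k(y_k).
\]
The powers are then functions of $(y,u,\xi)$ alone:
\[
P_i+\jj Q_i=V_i\sum_{k=(i,b)}\overline{(\iota_k+\xi_k)}
-V_i\sum_{k=(a,i)}e^{\jj(y_k-\phi_k)}\overline{(\iota_k+\xi_k)}+\overline{Y_i}V_i^2 .
\]
Define
\[
f_i(y)=-m_i[P_i(y,0,0)-P_i^*],\qquad \Omega_i=(\omega_i-\omega_b)/\bar k_P,\qquad \chi=\Omega-f(y).
\]
The model \eqref{m1}--\eqref{m4} is equivalent to $\dot\theta=\Omega=f(y)+\chi$ together with
\begin{align}
\tau_{P,i}\dot\chi_i&=-\chi_i-m_i[P_i(y,u,\xi)-P_i(y,0,0)]-\tau_{P,i}\,(f'(y)\nabla\Omega)_i,\label{f1}\\
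\tau_{Q,i}\dot u_i&=-u_i-k_{Q,i}[Q_i(y,u,\xi)-Q_i^*],\label{f2}\\
\tau_k\dot\xi_k&=-Z_k\xi_k+u_a-u_be^{\jj(y_k-\phi_k)}
-\tau_k\big[\jj\Omega_a(\iota_k+\xi_k)+\iota_k'(y_k)(\nabla\Omega)_k\big].\label{f3}
\end{align}
The angles enter these equations only through their differences $y$.

\subsection{Slow Subsystem}
The power flow formula gives $f_i=\sum_{k\ni i}f_{ik}(\theta_j-\theta_i)$, where $j$ is the other end of line $k$ and
\begin{equation}\label{fik}
f_{ik}(s)=\frac{2m_iV_i^*V_j^*}{|Z_k|}\,\sin\frac s2\,\sin\Big(\psi_k\pm\phi_k-\frac s2\Big).
\end{equation}
The sign is $+$ if $k$ begins at $i$. Let $\Theta=2\mu-\gamma\in(0,\pi)$. For $|s|\le\Theta$ the argument of the last sine lies in $[\gamma/2,\pi-\gamma/2]$. With $\alpha=\gamma/(\pi^2\nu^4)$ and $\beta=\nu^3$ we therefore have
\begin{equation}\label{sector}
f_{ik}(0)=0,\qquad sf_{ik}(s)\ge\alpha s^2\ \text{ for }|s|\le\Theta,\qquad |f_{ik}'|,\,|f_{ik}''|\le\beta .
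\end{equation}
Consequently $A_0=f'(0)\nabla$ is a Metzler matrix with $A_0\one\le0$. Its entries between adjacent inverters are at least $\alpha$, and its diagonal entries are at least $-D$, where $D=\nu\beta$.

The next lemma is a discrete form of the Cole--Hopf substitution. It makes the exponentials of a solution of $\dot\theta=f(\nabla\theta)$ strict subsolutions of the linear equation $\dot v=A_0v$.

\begin{lemma}\label{lem:exp}
There is $K>0$, depending only on $\alpha$ and $\beta$, such that \eqref{sector} with any $\Theta\in(0,\pi]$ implies
\[
\sigma Kf_{ik}(s)\le f_{ik}'(0)\,(e^{\sigma Ks}-1)-s^2\qquad\text{for }|s|\le\Theta,\ \sigma=\pm1 .
\]
\end{lemma}

We now fix the following constants, all determined by $\nu$ and $\gamma$:
\begin{equation}\label{const}
\begin{gathered}
c_0=e^{-\pi K},\qquad C_0=D(\pi K+1)e^{\pi K},\qquad
\kappa=\min\Big\{\frac1{25},\ \frac{K\gamma}{20e^{\pi K}+32C_0}\Big\},\\
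\Lambda=\frac{D+1}{\kappa},\qquad H=\frac{\Lambda+D+1}{\alpha},\qquad \bar H=4\nu H .
\end{gathered}
\end{equation}

\subsection{Regular Weights}
Each variable has a location: $\theta_i,\chi_i,u_i$ are located at $i$, and $y_k,\xi_k$ at the beginning of line $k$. Each $\xi_k\in\mathbb C\cong\mathbb R^2$ counts as one component with the Euclidean norm. For two component indices $p,q$, let $d(p,q)$ be the distance between their locations.

A row vector $w\ge0$ indexed by the inverters is \emph{regular} if $w_i\le Hw_j$ whenever $i$ and $j$ are adjacent. Regular vectors form a closed convex cone. We write $w_p$ for the value of $w$ at the location of $p$. For vectors $v$ and block matrices $M$ we set
\[
\|v\|_w=\sum_pw_p|v_p|,\qquad \mathcal D_w(v)=\sum_pw_p|v_p|^2,\qquad
\nn{M}=\max_p\sum_q|M_{pq}|\,\bar H^{d(p,q)} .
\]
The last norm is submultiplicative and dominates $\|M\|_\infty$. Norms of this type are standard for spatially distributed systems \cite{motee}.

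At most $3\nu\cdot\nu^n$ row indices lie at distance $n$ from a given $q$. For these, $|M_{pq}|\le\nn M\bar H^{-n}$, and $w_p\le H^nw_q$ if $w$ is regular. Summing over $n$ gives the first of the bounds
\begin{equation}\label{weights}
\sum_pw_p|M_{pq}|\le4\nu\nn M\,w_q,\qquad
\|Mv\|_w\le4\nu\nn M\|v\|_w,\qquad
\mathcal D_w(Mv)\le4\nu\nn M^2\,\mathcal D_w(v).
\end{equation}
The second follows from the first, and so does the third by the Cauchy--Schwarz inequality.

\subsection{Fast Boundary-layer Subsystem}
We treat filters and lines as a single fast subsystem. For scale factors $\rho_\chi,\rho_u,\rho_\xi>0$, let $g=(\chi/\rho_\chi,\,u/\rho_u,\,\xi/\rho_\xi)$. The grid takes the form
\begin{equation}\label{sys}
\dot\theta=f(y)+\Pi g,\qquad \mathcal T\dot g=-Jg+\Psi(y,g).
\end{equation}
Here $\Pi g=\chi$, the diagonal matrix $\mathcal T$ contains the scaled time constants $\tau_p$, and $J$ is block diagonal with blocks $1$ and $Z_k$. The function $\Psi$ collects the remaining terms of \eqref{f1}--\eqref{f3}, with $\Omega=f(y)+\Pi g$. It satisfies $\Psi(0,0)=0$. Let
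\[
\mathcal B=\{(y,g):\ \|y\|_\infty\le\pi,\ \|g\|_\infty\le1\}.
\]

\begin{lemma}\label{lem:scale}
The scale factors can be chosen, depending only on $\nu$ and $\gamma$, so that the following hold.
\begin{enumerate}
\item[(i)] $\Psi_p$ depends only on variables within distance $2$ of $p$, and its first and second derivatives are bounded by $C$ on $\mathcal B$.
\item[(ii)] The first and second derivatives of $y\mapsto\Psi_p(y,0)$ are bounded by $C\eta$ for $\|y\|_\infty\le\pi$.
\item[(iii)] The matrix $O$ with entries $O_{pq}=\sup_{\mathcal B}|\partial\Psi_p/\partial g_q|$ satisfies $\nn O\le1/(16\nu^2)$.
\item[(iv)] If $\|y\|_\infty\le\pi$ and the components of $x$ other than $\theta$ lie in $[-\nu,\nu]$, then $\|g\|_\infty\le1/4$.
\end{enumerate}
\end{lemma}

Let $\Psi_y$ and $\Psi_g$ be the derivatives of $\Psi$ at the origin. Where \cite{baros} uses zeroth-order manifolds, we use the exact slow subspace $g=\Phi y$ of the linearization, as in Chang's transformation \cite{chang,kko}. It is determined by
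\begin{equation}\label{ric}
\mathcal T\Phi\nabla\big(f'(0)+\Pi\Phi\big)=(-J+\Psi_g)\Phi+\Psi_y .
\end{equation}
We call a solution of \eqref{sys} \emph{confined} on $[0,t_1]$ if $\|\theta\|_\infty\le\pi$, $\|y\|_\infty\le\Theta$ and $\|g\|_\infty\le1$ on that interval. Inequalities that involve time derivatives are meant almost everywhere.

\begin{lemma}\label{lem:fast}
Equation \eqref{ric} has a solution with $\nn\Phi\le C\eta$. Put
\[
\zeta=g-\Phi y,\qquad z_i=\sum_{p\text{ located at }i}\tau_p|\zeta_p| .
\]
Along a confined solution, and for every regular $w$,
\begin{align}
\|\zeta(t)\|_\infty&\le\|\zeta(0)\|_\infty\,e^{-t/(2\nu\eta)}+C\eta,\label{z1}\\
\|\dot z\|_\infty&\le C(\eta+\|\zeta\|_\infty),\label{z2}\\
w\dot z&\le-\frac1{2\nu}\|\zeta\|_w+C\eta\,\mathcal D_w(y).\label{z3}
\end{align}
\end{lemma}

\subsection{Reduced-order Model}
On the slow subspace, the linearized angles obey $\dot\theta=A_1\theta$, where
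\[
A_1=A_0+\Delta,\qquad \Delta=\Pi\Phi\nabla,\qquad \nn\Delta\le C\eta .
\]
In general $A_1$ is dense and is not Metzler. Moreover, $\Delta$ can be much larger than the spectral gap of $A_0$. The following lemma replaces the maximum principle.

\begin{lemma}\label{lem:pos}
There is a matrix $\mathsf T$ with $\|\mathsf T-\Id\|_\infty\le2\kappa$ such that
\[
\mathsf Te^{A_1t}=W_+(t)+W_-(t)\qquad(t\ge0),
\]
where every row of $W_+(t)$ is regular with sum at most $1+4\kappa$, and $\|W_-(t)\|_\infty\le4\kappa e^{-\Lambda t/4}$. There is also a strictly positive regular vector $w^\circ$ with $w^\circ A_1\le0$.
\end{lemma}

\subsection{Stability of the Full Nonlinear Power Grid}
We combine the slow and fast variables bus by bus. For $\sigma=\pm1$ let
\[
F_\sigma(s)=e^{\sigma Ks}-1,\qquad \hat K=4\nu(1+Ke^{\pi K}\rho_\chi),\qquad
v_i^\sigma=F_\sigma(\theta_i)+\hat Kz_i .
\]

\begin{lemma}\label{lem:sub}
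Along a confined solution, the residual $\mathsf e^\sigma=\dot v^\sigma-A_1v^\sigma$ satisfies, for every regular $w$,
\[
w\,\mathsf e^\sigma\le-\frac{c_0}2\mathcal D_w(y)-\|\zeta\|_w,\qquad
\|\mathsf e^\sigma\|_\infty\le C_0+C(\eta+\|\zeta\|_\infty).
\]
\end{lemma}

Testing this residual against the rows of $W_+$ gives our main result.

\begin{theorem}\label{thm:main}
For every $\nu\ge1$ and $\gamma\in(0,1]$ there are $\eta>0$ and $C<\infty$ with the following property. Consider any grid \eqref{m1}--\eqref{m4}, of any size, with an equilibrium that satisfies Assumption~\ref{as} and $2\mu\ge3\gamma$. Suppose that
\begin{equation}\label{cond}
\varepsilon\le\eta\qquad\text{and}\qquad\bar k_Q\le\eta .
\end{equation}
\begin{enumerate}
\item[(a)] Let $\theta_-\le0\le\theta_+$ with $\theta_+-\theta_-\le2\mu-3\gamma$. Suppose that $\theta_i(0)\in[\theta_-,\theta_+]$ for all $i$, and that all other components of $x(0)$ lie in $[-\nu,\nu]$. Then the solution exists for all $t\ge0$, satisfies
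\[
\theta_--\gamma<\theta_i(t)<\theta_++\gamma\qquad\text{for all }i\text{ and }t\ge0,
\]
and converges exponentially to the equilibrium. The rate may depend on the grid.
\item[(b)] The Jacobian $A$ is Hurwitz, and $\|e^{At}\|_\infty\le C$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

The ratios among the $T_{P,i}$, $T_{Q,i}$ and $L_k/\omega_b$ are unrestricted, so there is no counterpart of the condition $\varepsilon_3<\varepsilon_3^*$. If the set points are taken from a power flow solution at the nominal frequency, the equilibrium does not depend on the gains. Condition \eqref{cond} can then be met by lowering the droop gains alone. The same gains remain valid as the grid is enlarged, as long as $\nu$, the bound $2\mu\ge3\gamma$ and the largest time constant are preserved.

\section{Examples and Sharpness}
\subsection{Set-up}
Call a grid \emph{uniform} if it has identical lines and identical inverters, no loads, and the equilibrium $U_i^*=1$ at every bus. For such a grid write $G=R/|Z|^2$, $B=X/|Z|^2$ and $\ell=L/\omega_b$. Let $\mathcal L=\nabla^\top\nabla\succ0$ be the grounded Laplacian. With static lines, the linearized powers are $\mathcal L(B\theta+Gu)$ and $\mathcal L(Bu-G\theta)$. The matrices of \cite{baros} are therefore
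\begin{equation}\label{EA}
E=-\Id-k_QB\mathcal L,\qquad
A^{(s)}=-k_P\big(B\mathcal L+k_QG^2\mathcal L^2(\Id+k_QB\mathcal L)^{-1}\big).
\end{equation}
Both are negative definite for all gains and all graphs.

\subsection{Comparison with the Earlier Threshold}
The authors of \cite{baros} observe that their thresholds are conservative, and suggest looking for better Lyapunov functions. No choice of their Lyapunov matrices removes the dependence on $N$.

\begin{proposition}\label{prop:old}
On the uniform path with $N$ inverters, the feeder at one end and fixed $Z,k_P,k_Q$, the threshold of \cite{baros} satisfies $\varepsilon_1^*=O(N^{-2})$, uniformly over all admissible Lyapunov matrices.
\end{proposition}

Thus any fixed tuning is certified by \cite{baros} for only finitely many $N$. A tuning that satisfies \eqref{cond} is certified by Theorem~\ref{thm:main} for all $N$.

\subsection{Width of the Region of Attraction}
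Connect one inverter to the feeder, with $V_0^*=V_1^*=|Z|=1$, $k_Q=0$ and $-\psi<\phi\le0$. Then $\mu=\psi+\phi$, and \eqref{fik} vanishes at $s=2\mu$. Hence there is a second equilibrium with $\theta_1=-2\mu$, whatever the values of $k_P$ and the time constants. Its other deviations are at most $2$ in absolute value. The width $2\mu-3\gamma$ in Theorem~\ref{thm:main}(a) therefore cannot be replaced by $2\mu$.

\subsection{Necessity of the Gain Restrictions}
\begin{theorem}\label{thm:tree}
Consider uniform grids whose $N=2^n-1$ inverters form a complete binary tree, with the root joined to the feeder. Fix the line and inverter parameters, and suppose that
\[
\Xi:=k_Q\frac{G^2}{B}+k_PB\,(T_P+2G\ell)>\frac32 .
\]
Then there is $c>0$ such that $\sup_{t\ge0}\|e^{At}\|_\infty\ge N^c$ for all large $n$.
\end{theorem}

These grids satisfy Assumption~\ref{as} with a fixed $\nu$, have $\mu=\psi$, and satisfy both Hurwitz hypotheses of \cite{baros}. Any one of $k_Q$, $k_PT_P$ and $k_P\ell$ can make $\Xi>3/2$ while the others are arbitrarily small. None of these three restrictions can therefore be removed from Theorem~\ref{thm:main}(b). We make no such claim for $k_PT_Q$. The effect is similar to the amplification of disturbances along strings of coupled systems \cite{pates}.

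\section{Conclusions}
For grids with locally bounded data and a positive angle margin, one threshold on the voltage droop gains and the scaled time constants guarantees nonlinear stability at every size. The region of attraction has optimal angular width up to a tolerance, and filters and lines need not be separated. The value of $\eta$ that the proof yields is far too small for practical tuning. Finding the best threshold, which Theorem~\ref{thm:tree} bounds from above, remains open.

\section*{Appendix}

\begin{proof}[Proof of Lemma~\ref{lem:exp}]
The function $-f_{ik}(-s)$ also satisfies \eqref{sector}, so it suffices to treat $\sigma=1$. Put $s_0=\alpha/(2\beta)$, and choose $K$ with $Ks_0\ge2$, $K\beta\ge2$ and $K\alpha s_0\ge\beta+\pi^2$. Let
\[
S(s)=f_{ik}'(0)(e^{Ks}-1)-Kf_{ik}(s).
\]
Since $f_{ik}'(0)\ge\alpha$, Taylor's formula gives $S(s)\ge\alpha(e^{Ks}-1-Ks)-K\beta s^2/2$. We have $e^t-1-t\ge t^2/2$ for $t\ge0$, and $e^t-1-t\ge t^2/(2+|t|)$ for $t<0$. Hence, for $s\ge-s_0$,
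\[
S(s)\ge\frac{\alpha K^2s^2}{2Ks_0}-\frac{K\beta s^2}{2}=\frac{K\beta s^2}{2}\ge s^2 .
\]
For $-\Theta\le s<-s_0$ we have $f_{ik}(s)\le-\alpha s_0$, so $S(s)\ge K\alpha s_0-\beta\ge\pi^2\ge s^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:scale}]
Under the hypotheses of (iv), $|u_i|\le\nu$, $|\chi_i|\le\nu+\pi D$ and $|\xi_k|\le2\nu+4\nu^2$. So (iv) holds if each scale factor is at least four times the largest of these bounds. Fix such a $\rho_u$.

Write $\Psi=\Psi^0+\Psi^1$, where $\Psi^1$ contains the terms of \eqref{f1}--\eqref{f3} that carry a factor $\tau_{P,i}$, $k_{Q,i}$ or $\tau_k$. The $u$-rows of $\Psi^0$ vanish. Its $\xi$-rows and $\chi$-rows are
\[
\frac{u_a-u_be^{\jj(y_k-\phi_k)}}{\rho_\xi}\qquad\text{and}\qquad
-\frac{m_i\,[P_i(y,u,\xi)-P_i(y,0,0)]}{\rho_\chi}.
\]
Every row of $\Psi$ involves only variables within distance $2$, and their number is bounded in terms of $\nu$.

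The $g$-derivatives of the $\xi$-rows of $\Psi^0$ are at most $\rho_u/\rho_\xi$. Choose $\rho_\xi$ so large that their $\bar H$-weighted row sums are at most $1/(32\nu^2)$. The powers do not depend on $\chi$. So on $\mathcal B$ the $g$-derivatives of the $\chi$-rows are at most $1/\rho_\chi$ times a constant determined by $\nu,\rho_u,\rho_\xi$. Choose $\rho_\chi$ so large that the same row-sum bound holds.

With the scale factors fixed, the first and second derivatives on $\mathcal B$ are bounded by $C$ for $\Psi^0$ and by $C\eta$ for $\Psi^1$. This proves (i), and (iii) for small $\eta$. It also proves (ii), because $\Psi^0(y,0)=0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:fast}]
Solutions of \eqref{ric} are the fixed points of
\[
\Phi\mapsto J^{-1}\big[\Psi_y+\Psi_g\Phi-\mathcal T\Phi\nabla(f'(0)+\Pi\Phi)\big].
\]
We have $\nn{J^{-1}}\le\nu$, $\nn{\Psi_g}\le1/(16\nu^2)$, $\nn{\Psi_y}\le C\eta$ and $\nn{\mathcal T}\le\eta$. The norms of $\nabla$, $f'(0)$ and $\Pi$ are at most $C$. On the unit ball of $\nn\cdot$ the map therefore has Lipschitz constant at most $1/16+C\eta\le1/2$, and the image of $0$ has norm at most $C\eta\le1/2$. It has a fixed point with $\nn\Phi\le C\eta$. In particular $(y,\Phi y)\in\mathcal B$ whenever $\|y\|_\infty\le\pi$.

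From \eqref{sys} and \eqref{ric},
\begin{equation}\label{zeta}
\mathcal T\dot\zeta=-J\zeta+\big[\Psi(y,g)-\Psi(y,\Phi y)-\mathcal T\Phi\nabla\Pi\zeta\big]+r,
\end{equation}
where
\[
r=\big[\Psi(y,0)-\Psi_yy\big]+\big[\Psi(y,\Phi y)-\Psi(y,0)-\Psi_g\Phi y\big]
-\mathcal T\Phi\nabla\big(f(y)-f'(0)y\big).
\]
We estimate component $p$ of $r$, with all sums taken over indices within distance $2$ of $p$. By Lemma~\ref{lem:scale}(ii), the first bracket is at most $C\eta\sum y_k^2$. The second bracket equals $\int_0^1(\partial_g\Psi(y,s\Phi y)-\Psi_g)\Phi y\,ds$. By Lemma~\ref{lem:scale}(i) it is at most
\[
C\Big(\sum|y_k|+\sum|(\Phi y)_q|\Big)\sum|(\Phi y)_q|
\le C\eta\sum y_k^2+\frac C\eta\sum|(\Phi y)_q|^2 .
\]
For the last term of $r$ we use $|(f(y)-f'(0)y)_i|\le\beta\sum_{k\ni i}y_k^2$. By \eqref{weights}, $\mathcal D_w(\Phi y)\le C\eta^2\mathcal D_w(y)$, and also $\|\Phi y\|_\infty\le C\eta$. Altogether,
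\begin{equation}\label{rest}
\|r\|_\infty\le C\eta,\qquad\|r\|_w\le C\eta\,\mathcal D_w(y).
\end{equation}

Let $\bar O_{pq}=O_{pq}+|(\mathcal T\Phi\nabla\Pi)_{pq}|$, so that $\nn{\bar O}\le1/(8\nu^2)$ for small $\eta$. The set $\mathcal B$ is convex, and the symmetric part of each block of $J$ is at least $1/\nu$. Hence \eqref{zeta} gives
\begin{equation}\label{diff}
\tau_p\frac{d}{dt}|\zeta_p|\le-\frac1\nu|\zeta_p|+\sum_q\bar O_{pq}|\zeta_q|+|r_p| .
\end{equation}
Multiplying by $w_p$, summing, and using \eqref{weights} and \eqref{rest} proves \eqref{z3}. The bound \eqref{z2} follows directly from \eqref{zeta} and \eqref{rest}.

Finally, \eqref{diff} is a cooperative linear differential inequality, and the row sums of $\bar O$ are at most $1/(2\nu)$. Since $\tau_p\le\eta$, the vector whose entries all equal $\|\zeta(0)\|_\infty e^{-t/(2\nu\eta)}+2\nu\sup\|r\|_\infty$ satisfies the reverse inequality. The comparison principle gives \eqref{z1}.
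\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pos}]
We first show that one resolvent of $A_1$ is substochastic, and then expand the semigroup around it. The second step is related to the classical maximum-norm stability of difference schemes with coefficients of both signs \cite{thomee,dsc}, but the proof below does not use those results.

\emph{Step 1: the resolvent.} For small $\eta$ we have $4\nu\nn\Delta\le1$. Then $\|\Delta\|_\infty\le1$, and by \eqref{weights}, $w(\Id+\Delta)\ge0$ for every regular $w$.

The matrix $\mathsf R=((\Lambda+1)\Id-A_0)^{-1}$ is nonnegative, with $\|\mathsf R\|_\infty\le1/(\Lambda+1)$. Let $\tilde w\ge0$ be a row vector and put $w=\tilde w\mathsf R$. For adjacent inverters $i,j$, entry $j$ of the equation $w((\Lambda+1)\Id-A_0)=\tilde w$ gives
\[
(\Lambda+1+D)\,w_j\ge\tilde w_j+\alpha w_i .
\]
So $w$ is regular. The same equation gives $\mathsf R_{jj}\ge1/(\Lambda+1+D)$. Define
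\[
\mathsf T=\Lambda(\Lambda\Id-A_1)^{-1}=\Lambda\sum_{n\ge0}\mathsf R\,\big[(\Id+\Delta)\mathsf R\big]^n .
\]
The series converges because $2/(\Lambda+1)<1$. By induction, every term has regular rows. Thus $\mathsf T$ has regular rows, and $\mathsf T_{jj}\ge\Lambda/(\Lambda+1+D)=1/(1+\kappa)$.

The vector $\nabla\one$ equals $-1$ on lines that meet the feeder and $0$ on the other lines. For regular $w$ we therefore have $wA_0\one\le-\alpha\|\nabla\one\|_w$, while $|w\Delta\one|\le C\eta\|\nabla\one\|_w$ by \eqref{weights}. Hence $\mathsf TA_1\one\le0$ for small $\eta$, and
\[
\mathsf T\one=\one+\Lambda^{-1}\mathsf TA_1\one\le\one .
\]
It follows that $\mathsf T=(\Id+\kappa\mathsf U)/(1+\kappa)$ with $\mathsf U\ge0$ and $\mathsf U\one\le\one$. In particular $\|\mathsf T-\Id\|_\infty\le2\kappa$.

A nonzero regular vector is strictly positive, so $\mathsf T$ has positive entries. Let $w^\circ>0$ be its left Perron vector, with eigenvalue $\varrho\in(0,1]$. Then $w^\circ=w^\circ\mathsf T/\varrho$ is regular, and $w^\circ A_1=\Lambda(1-1/\varrho)w^\circ\le0$.

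\emph{Step 2: the semigroup.} We have
\[
A_1=\Lambda(\Id-\mathsf T^{-1})=-\Lambda\kappa\,\Id+\Lambda\kappa(1+\kappa)\,\mathsf U(\Id+\kappa\mathsf U)^{-1}.
\]
Put $s=\Lambda(1+\kappa)t/4$, and define real coefficients $a_n$ by
\[
h(\lambda)=\exp\frac{4\kappa s\lambda}{1+\kappa\lambda}=\sum_{n\ge0}a_n\lambda^n\qquad(|\lambda|<1/\kappa).
\]
Then $e^{A_1t}=e^{-\Lambda\kappa t}\sum_na_n\mathsf U^n$, and $e^{-\Lambda\kappa t}\sum_na_n=1$.

The identity $(1+\kappa\lambda)^2h'=4\kappa sh$ gives $a_0=1$, $a_1=4\kappa s$ and
\[
(n+1)a_{n+1}=(4\kappa s-2\kappa n)a_n-\kappa^2(n-1)a_{n-1}\qquad(n\ge1).
\]
If $1\le n\le s$ and $a_n\ge\kappa a_{n-1}\ge0$, then
\[
(n+1)a_{n+1}\ge\kappa(4s-3n+1)a_n\ge\kappa(n+1)a_n .
\]
When $s\ge1$ the induction starts, because $a_1\ge\kappa a_0$. For every $s\ge0$ we conclude that $a_n<0$ is possible only if $n>s+1$.

On the circle $|\lambda|=1/(2\kappa)$ we have $\operatorname{Re}\,[\kappa\lambda/(1+\kappa\lambda)]\le1/3$. Cauchy's estimate gives $|a_n|\le e^{4s/3}(2\kappa)^n$. Since $2\kappa\le2/25<e^{-7/3}$,
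\[
\sum_{a_n<0}|a_n|\le2e^{4s/3}(2\kappa)^{s+1}\le4\kappa e^{-s}\le4\kappa e^{-\Lambda t/4}.
\]
Let $W_+(t)$ and $W_-(t)$ be the sums of $e^{-\Lambda\kappa t}a_n\mathsf U^n\mathsf T$ over the indices with $a_n\ge0$ and with $a_n<0$, respectively. Each row of $\mathsf U^n\mathsf T$ is a nonnegative combination of rows of $\mathsf T$. It is therefore regular, and its sum is at most $1$. The stated properties follow.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sub}]
Write $F=F_\sigma$, and let $F(\theta)$ be the vector with entries $F(\theta_i)$. Since $F(0)=0$, we have $(\nabla F(\theta))_k=F(\theta_b)-F(\theta_a)$ on every line, including those that meet the feeder. Using $\dot\theta=f(y)+\Pi\Phi y+\Pi\zeta$, we split $\mathsf e^\sigma=\mathsf e^{(1)}+\mathsf e^{(2)}+\mathsf e^{(3)}$, where
\begin{align*}
\mathsf e_i^{(1)}&=F'(\theta_i)f_i(y)-(A_0F(\theta))_i,\\
\mathsf e_i^{(2)}&=\sum_k(\Pi\Phi)_{ik}\big[F'(\theta_i)y_k-(\nabla F(\theta))_k\big],\\
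\mathsf e_i^{(3)}&=F'(\theta_i)(\Pi\zeta)_i+\hat K(\dot z-A_1z)_i .
\end{align*}

\emph{First term.} With $s=\theta_j-\theta_i$ on line $k$, Lemma~\ref{lem:exp} gives
\[
\mathsf e_i^{(1)}=e^{\sigma K\theta_i}\sum_{k\ni i}\big[\sigma Kf_{ik}(s)-f_{ik}'(0)(e^{\sigma Ks}-1)\big]\le-c_0\sum_{k\ni i}y_k^2 .
\]
Hence $w\,\mathsf e^{(1)}\le-c_0\mathcal D_w(y)$. Also $\|\mathsf e^{(1)}\|_\infty\le C_0$ by \eqref{sector}.

\emph{Second term.} Clearly $\|\mathsf e^{(2)}\|_\infty\le C\eta$. For $k=(a,b)$, the bracket equals $(F'(\theta_i)-F'(\tilde\theta))y_k$ for some $\tilde\theta$ between $\theta_a$ and $\theta_b$. Let $n=d(i,k)$. Follow a shortest path from $i$ to $a$, and then line $k$. This bounds $|\theta_i-\tilde\theta|$ by a sum of $n+1$ terms $|y_l|$, each with $d(i,l)\le n$. The absolute value of the bracket is thus at most $C2^n\sum_{d(i,l)\le n}y_l^2$. Exchanging the sums over $k$ and $l$, and using $\nn{\Pi\Phi}\le C\eta$, we get
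\[
|\mathsf e_i^{(2)}|\le C\eta\sum_l(2/\bar H)^{d(i,l)}y_l^2 .
\]
For regular $w$,
\[
\sum_iw_i(2/\bar H)^{d(i,l)}\le w_l\sum_{n\ge0}(2\nu H/\bar H)^n=2w_l .
\]
Therefore $w\,\mathsf e^{(2)}\le C\eta\,\mathcal D_w(y)$.

\emph{Third term.} By \eqref{z2}, $\|\mathsf e^{(3)}\|_\infty\le C(\eta+\|\zeta\|_\infty)$. By \eqref{weights}, $|wA_1z|\le C\|z\|_w\le C\eta\|\zeta\|_w$. Together with \eqref{z3} this gives
\[
w\,\mathsf e^{(3)}\le\Big(Ke^{\pi K}\rho_\chi-\frac{\hat K}{2\nu}+C\eta\Big)\|\zeta\|_w+C\eta\,\mathcal D_w(y).
\]
By the choice of $\hat K$, the coefficient of $\|\zeta\|_w$ is at most $-1$ for small $\eta$. Adding the three terms and decreasing $\eta$ so that $C\eta\le c_0/2$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
(a) By Lemma~\ref{lem:scale}(iv), $\|g(0)\|_\infty\le1/4$. The solution thus starts in the bounded open set defined by $\|g\|_\infty<1$ and $\theta_--\gamma<\theta_i<\theta_++\gamma$ for all $i$. Suppose that it first reaches the boundary of this set at a time $t_1$. The interval $[\theta_--\gamma,\theta_++\gamma]$ contains $\theta_0=0$ and has length at most $\Theta$, so the solution is confined on $[0,t_1]$.

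By \eqref{z1}, $\|g(t_1)\|_\infty\le1/4+C\eta<1$. It remains to bound the angles. Fix $\sigma$, and let $\theta_\sigma$ be $\theta_+$ or $\theta_-$ according to its sign. Since $0\le z_i\le C\eta$, we have
\[
v^\sigma(0)\le\big(F_\sigma(\theta_\sigma)+C\eta\big)\one,\qquad
0\le F_\sigma(\theta_\sigma)\le e^{\pi K},\qquad
\|v^\sigma(t)\|_\infty\le e^{\pi K}+C\eta .
\]
The variation of constants formula and Lemma~\ref{lem:pos} give
\[
\mathsf Tv^\sigma(t_1)=(W_++W_-)(t_1)\,v^\sigma(0)+\int_0^{t_1}(W_++W_-)(t_1-t)\,\mathsf e^\sigma(t)\,dt .
\]
The rows of $W_+$ are regular, so $W_+(t_1-t)\mathsf e^\sigma(t)\le0$ by Lemma~\ref{lem:sub}. By the same lemma and \eqref{z1}, the rest of the integral has norm at most
\[
\int_0^{t_1}4\kappa e^{-\Lambda(t_1-t)/4}\big(C_0+C\eta+Ce^{-t/(2\nu\eta)}\big)\,dt\le16\kappa C_0+C\eta .
\]
Using $\|\mathsf T-\Id\|_\infty\le2\kappa$ and then the choice of $\kappa$ in \eqref{const}, we obtain, for small $\eta$,
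\[
F_\sigma(\theta_i(t_1))\le v_i^\sigma(t_1)
\le F_\sigma(\theta_\sigma)+\kappa\,(10e^{\pi K}+16C_0)+C\eta
<F_\sigma(\theta_\sigma)+K\gamma\le F_\sigma(\theta_\sigma+\sigma\gamma).
\]
Taking $\sigma=\pm1$ shows that $\theta_--\gamma<\theta_i(t_1)<\theta_++\gamma$ for all $i$, a contradiction. The solution therefore exists and stays in the open set for all time. Every restriction placed on $\eta$ has depended only on $\nu$ and $\gamma$.

To prove convergence, note that the entries $v_i^++v_i^-=2(\cosh K\theta_i-1)+2\hat Kz_i$ are nonnegative. Let $\mathcal V=w^\circ(v^++v^-)$. Since $w^\circ A_1\le0$, Lemma~\ref{lem:sub} gives
\[
\dot{\mathcal V}\le-c_0\mathcal D_{w^\circ}(\nabla\theta)-2\|\zeta\|_{w^\circ}.
\]
The map $\nabla$ is injective because the grid is connected to the feeder, and $w^\circ>0$. Hence $\dot{\mathcal V}\le-c\mathcal V$ for some $c>0$ that may depend on the grid. It follows that $\theta$, $\zeta$, $g$ and $x$ tend to zero exponentially.

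(b) The linearization of \eqref{sys} has the same form, with $f_{ik}(s)$ replaced by $f_{ik}'(0)s$ and $\Psi$ replaced by $\Psi_yy+\Psi_gg$. It satisfies \eqref{sector} with $\Theta=\pi$, and it satisfies Lemma~\ref{lem:scale}(i)--(iii). Lemmas~\ref{lem:exp} and \ref{lem:fast}--\ref{lem:sub} use no other property of $f$ and $\Psi$.

The argument of part (a) therefore applies with $\theta_\pm=\pm1/4$, because $1/2+2\gamma\le\pi$. Every linearized solution with $\|(\theta,g)(0)\|_\infty\le1/4$ stays bounded by $5/4$ and tends to zero. The linearized change of variables between $x$ and $(\theta,g)$ and its inverse both have maximum norm at most $C$. Part (b) follows by linearity.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:old}]
In this proof $\|\cdot\|$ is the spectral norm. Let $P_s,P_f\succ0$ be the slow and fast Lyapunov matrices. The threshold of \cite{baros} is $\varepsilon_1^*=\alpha_1\alpha_2/(\alpha_1\gamma_1+\beta_1\beta_2)$, where
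\begin{gather*}
\alpha_1=\lambda_{\min}\big(-A^{(s)\top}P_s-P_sA^{(s)}\big),\qquad
\alpha_2=\lambda_{\min}\big(-\tilde A_{zz}^\top P_f-P_f\tilde A_{zz}\big),\\
\beta_1=2\|P_sA_{xz}\|,\qquad\beta_2=2\|P_f\Gamma_0A^{(s)}\|,\qquad
\gamma_1=-\lambda_{\min}(2P_f\Gamma_0A_{xz}).
\end{gather*}
Here $A_{xz}=[\,\Id\ \ 0\,]$, the matrix $\Gamma_0$ satisfies $A_{xz}\Gamma_0=A^{(s)}$, and on a uniform grid
\[
\tilde A_{zz}=\begin{pmatrix}-\Id&-k_PG\mathcal L\\0&E\end{pmatrix}.
\]
The matrix that defines $\gamma_1$ is singular, so $\gamma_1\ge0$.

Let $\lambda_s$ be the smallest eigenvalue of the symmetric matrix $-A^{(s)}$. Testing with its eigenvector gives $\alpha_1\le2\lambda_s\|P_s\|=\lambda_s\beta_1$. Testing with an eigenvector of $P_f$ for $\lambda_{\min}(P_f)$ gives $\alpha_2\le2\lambda_{\min}(P_f)\|\tilde A_{zz}\|$. Moreover,
\[
\beta_2\ge2\lambda_{\min}(P_f)\|A_{xz}\Gamma_0A^{(s)}\|=2\lambda_{\min}(P_f)\|A^{(s)}\|^2 .
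\]
Hence $\varepsilon_1^*\le\lambda_s\|\tilde A_{zz}\|/\|A^{(s)}\|^2$. On the path, $1\le\|\mathcal L\|\le4$ and $\lambda_{\min}(\mathcal L)=4\sin^2(\pi/(4N+2))$. The claim now follows from \eqref{EA}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Orient the lines toward the feeder, and consider linearized solutions that are constant on each level $m=1,\dots,n$ of the tree. The current $I_m$ is driven by the voltage difference between levels $m$ and $m-1$. An inverter on an interior level injects $I_m-2I_{m+1}$. On levels $2,\dots,n-1$ the equations thus coincide with those of a translation-invariant real linear system on $\mathbb Z$ with nearest-neighbor coupling.

We look for a complex solution $\hat x\,e^{st+\jj hm}$ of this infinite system. Put
\[
\lambda=(1-e^{-\jj h})(1-2e^{\jj h}),\qquad
G(s)=\frac{R+s\ell}{(R+s\ell)^2+X^2},\qquad B(s)=\frac{X}{(R+s\ell)^2+X^2}.
\]
After the currents are eliminated, the active and reactive power deviations are $\lambda(B(s)\theta+G(s)u)$ and $\lambda(B(s)u-G(s)\theta)$. For $s$ near $0$, a nonzero $\hat x$ therefore exists if
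\[
\big[s(1+T_Ps)+k_P\lambda B(s)\big]\big[1+T_Qs+k_Q\lambda B(s)\big]+k_Pk_Q\lambda^2G(s)^2=0 .
\]
At $\lambda=0$ the root $s=0$ is simple, so it continues analytically in $\lambda$. Using $B'(0)=-2\ell GB$, we find
\[
s=-k_PB\,(\lambda+\Xi\lambda^2)+O(\lambda^3).
\]
Since $\lambda=-\jj h+\tfrac32h^2+O(h^3)$, this gives
\[
\operatorname{Re}s=k_PB\,(\Xi-\tfrac32)\,h^2+O(h^3).
\]
Fix a small $h>0$ with $\operatorname{Re}s>0$, and normalize $\|\hat x\|_\infty=1$.

Start the finite tree from the restriction of this mode to levels $1,\dots,n$. Choose $b$, independent of $n$, with $b\ge\|A\|_\infty$ and $b\ge|s|$. At level $m=\lfloor n/2\rfloor$, the finite solution and the mode have the same time derivatives at $t=0$ of all orders less than $m$. Indeed, computing these derivatives uses only the equations of levels $2,\dots,n-1$. At that level the two solutions therefore differ by at most
\[
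2\sum_{l\ge m}\frac{(bt)^l}{l!}\le2e^{ebt-m}.
\]
A real matrix has the same induced maximum norm over $\mathbb R$ and over $\mathbb C$. Taking $t=m/(eb)$, we obtain
\[
\|e^{At}\|_\infty\ge\exp\Big(\frac{m\operatorname{Re}s}{eb}\Big)-2 .
\]
Since $m\ge\frac12\log_2N-1$, the right side is at least $N^c$ for some $c>0$ and all large $n$.
\end{proof}

\end{document}
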